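# Stepsize-Free Dual Adaptation for Constrained MDPs: Feasible Iterates and a Dimension-Free Rate under Exact Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural dual adaptation computes the Lagrange multiplier of a safe reinforcement learning problem from the frozen current policy, with no dual stepsize. Its known guarantees allow constraint violations, and exact optimality requires a parameter matched to the unknown optimal multiplier. We remove both limitations by weighting episodes by their summed advantages. The same weights define a convex multiplier problem and an explicit policy update. We consider finite discounted constrained MDPs with any number of constraints and Slater margin $\sigma$, and assume exact expectations under the current policy. Once an iterate is feasible, all later iterates are feasible and the reward never decreases. From the uniform policy, feasibility is reached within $O(\log|\mathcal A|/((1-\gamma)\sigma))$ updates, and the normalized reward gap of iterate $T$ is $O(\log|\mathcal A|/((1-\gamma)\sigma T))$. These bounds do not depend on the number of states, the number of constraints, or the initial distribution. For this actor at the same temperature, no multiplier sequence with a feasible final iterate has a better worst-case order. On each instance the iterates also converge linearly, with instance-dependent constants. A variant with the ordinary natural policy gradient actor preserves feasibility too, and attains a $1/T$ rate when the initial distribution has full support.

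**Index Terms.** Safe reinforcement learning, constrained Markov decision processes, last-iterate convergence.

## 1 Introduction

A safe learning method should respect its cost budgets during training and still reach the best feasible policy. Lagrangian methods update the multiplier by accumulating past violations, so they tend to overshoot the budget [2]. Yu et al. [1] proposed Structural DuaL Adaptation (SDLA), which instead computes a continuous multiplier from the trajectory returns of the frozen current policy. The multiplier needs no stepsize and can become positive before a violation occurs. Their convergence theorem assumes a small loop gain and an initial distribution of full support. The limit is proved optimal when a regularization parameter is matched to the optimal multiplier, and feasibility during training is not guaranteed.

We ask whether a frozen-policy response can keep training feasible and reach the exact optimum at a rate that does not depend on the state space. Table 1 shows how existing guarantees divide between these goals.

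**Table 1.** Guarantees from a feasible start. The rates assume exact evaluation and a Slater condition.

| Method | All iterates feasible | Optimality guarantee |
|---|---|---|
| SDLA [1] | Not guaranteed | Exact under parameter matching and small gain |
| NPG-PD [3] | Not guaranteed | $O(T^{-1/2})$, averaged |
| PMD-PD [4] | Not guaranteed | $O(\log T/T)$, averaged, with inner loops |
| RPG-PD [5] | Not guaranteed | $\tilde O(T^{-1/6})$, last iterate |
| CPO [8] | Up to a trust-region error | One-step bounds |
| C-NPG [10] | In continuous time | Global, in continuous time |
| **This paper** | **Yes** | **$O(1/T)$, last iterate, no coverage assumption** |

Our method, *Advantage-Weighted Dual Adaptation (AWDA)*, keeps the log-sum-exp weighting of SDLA and makes three changes. It replaces returns by summed advantages, scales the regularizer by the current safety margins, and uses the episode weights in the actor as well. The result is a fixed map from one policy to the next. It has no dual state, multiplier cap, or schedule. Its only parameter is a temperature, which can be set to 20 on every problem with normalized returns.

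We contribute the following.

**A one-step certificate.** The gradient of the surrogate predicts the true change of the reward and of every cost. The prediction error is at most half of the log-sum-exp term, with no horizon factor and no maximum over states (Theorem 3.3).

**Feasible global convergence.** Feasibility is preserved, reward is monotone on feasible iterates, and the last iterate converges at a dimension-free $1/T$ rate (Theorem 4.1). To our knowledge, no earlier discrete-time method based only on expectations under the current policy combines feasible iterates with a global rate free of state-space and coverage factors.

**Sharpness and extensions.** We prove a matching lower bound for the same actor and temperature, instance-dependent linear convergence, and guarantees for the standard natural policy gradient (NPG) actor.

All guarantees concern tabular policies and exact expectations, including conditional expectations at rarely visited states. We make no sample-complexity claim and report no experiments.

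## 2 Preliminary

### 2.1 Constrained Markov Decision Process

Let $\mathcal S$ and $\mathcal A$ be finite, with $|\mathcal A|\ge2$. Fix a transition kernel $P$, a discount $\gamma\in[0,1)$, and an arbitrary initial distribution $\rho$. The reward $r$ and costs $c_1,\dots,c_m$ take values in $[0,1]$. Values are normalized, so $J^r(\pi)=(1-\gamma)\mathbb E_\pi\sum_t\gamma^tr(s_t,a_t)\in[0,1]$, and likewise for costs. The constrained MDP (CMDP) is

$$\max_\pi J^r(\pi)\quad\text{s.t.}\quad J^{c_i}(\pi)\le d_i,\qquad i=1,\dots,m.$$

We assume that some stationary policy $\pi_s$ satisfies $J^{c_i}(\pi_s)\le d_i-\sigma$ for all $i$, where $0<\sigma\le1$. The algorithm knows neither $\pi_s$ nor $\sigma$. An optimal stationary policy $\pi^\star$ exists [13], and we write $J^\star=J^r(\pi^\star)$.

Put $u_0=r$ and $u_i=1-c_i$, so that larger is better for every signal. Let $J_i,V_i,Q_i\in[0,1]$ be the normalized values of $u_i$, and let $A_i=Q_i-V_i$. On the simplex $\triangle=\{w\in\mathbb R_+^{m+1}:\sum_{i=0}^mw_i=1\}$, write $A_w=\sum_iw_iA_i$, and similarly for other indexed quantities. When $w_0>0$, the usual multipliers are $\lambda_i=w_i/w_0$.

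An *episode* stops after each action with probability $1-\gamma$. Let $H$ be its last time index. Then $J_i(\pi)=\mathbb E_\pi u_i(s_H,a_H)$. Let $\nu_\pi(s)$ be the expected number of visits to $s$, and let $\mu_\pi(s,a)=\nu_\pi(s)\pi(a\mid s)$. For the current policy $\pi$, define the *advantage sums*

$$S_i=\sum_{t=0}^HA_i^\pi(s_t,a_t).$$

The performance difference identity [14] states that $\mathbb E_{\pi'}S_i=J_i(\pi')-J_i(\pi)$ for every policy $\pi'$. The relative entropy between two episode laws is

$$D(\pi'\|\pi)=\sum_s\nu_{\pi'}(s)\,\mathrm{KL}\big(\pi'(\cdot\mid s)\,\|\,\pi(\cdot\mid s)\big).$$

It is at most $\log|\mathcal A|/(1-\gamma)$ when $\pi$ is uniform.

### 2.2 Related Methods

Primal–dual methods have global guarantees but may visit infeasible policies [3]–[5]. Ding et al. [5] also prove instance-dependent linear convergence for an optimistic method. The recent last-iterate analysis of Lu et al. [6] gives $\tilde O(\varepsilon^{-5})$ gradient evaluations with one inner iteration per dual step. Methods that nearly solve an MDP for each multiplier can converge linearly [7], again without feasibility during training.

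CPO bounds the violation of each step [8]. Lyapunov-based policy iteration preserves feasibility, but its optimality requires further conditions [9]. Milosevic et al. [10] prove invariance and global convergence for a continuous-time flow. Ni and Kamgarpour [11] treat the harder sampled setting, under Fisher non-degeneracy and an extended constraint qualification. FOCOPS and CVPO [12] derive exponential reweightings of a frozen policy from constrained subproblems. Exact mirror descent on occupancy measures [15] can preserve feasibility, but each step then solves a regularized CMDP.

Several ingredients below are borrowed. The subproblem on the simplex is modeled on Pironneau and Polak's methods of centers and feasible directions [16]. Weighted likelihood updates and the inequality $L\ge1+\log L$ come from expectation–maximization approaches to control [17]. Advantage sums separate the effect of actions from transition noise [18]. The relative-entropy potential is the one used for NPG [19]. Our actor's continuation factor plays a role similar to the dilated bonuses of Luo et al. [20]. The two martingale estimates are versions of the John–Nirenberg and Fefferman inequalities [21], proved here with explicit constants.

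### 2.3 The Limit of Return-Based Responses

The SDLA response depends on the policy only through the joint law of the reward and cost returns $(R,C)$. This information does not determine the correct multiplier.

**Proposition 2.1.** *Allow random one-step outcomes. There are two CMDPs with one state, two actions and $\gamma=0$ that have the same unique optimal policy and the same law of $(R,C)$ under it. Their unique optimal multipliers are $1/2$ and $1$. Hence no response depending only on that law makes the optimum a fixed point of Lagrangian NPG in both.*

Adding policy entropy, as in [1], changes neither the optimal policy nor the multipliers in these examples. Appendix A.1 gives the construction.

## 3 Advantage-Weighted Dual Adaptation

### 3.1 Surrogate Dual Formulation

Fix a temperature $\tau\ge20$ and freeze a policy $\pi$. Define its violation and margins by

$$v(\pi)=\max\Big\{0,\max_i\big(J^{c_i}(\pi)-d_i\big)\Big\},\qquad x_i=d_i+v(\pi)-J^{c_i}(\pi)\ge0 .$$

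For a feasible policy, $x_i$ is the unused budget. Set $x_0=0$.

**Definition 3.1 (Surrogate and response).** Let

$$F(w)=\tau\log\mathbb E_\pi e^{S_w/\tau},\qquad g(w)=F(w)+\frac18\sum_{i=1}^mx_i(1+w_i)^2. \tag{1}$$

If $\pi$ is feasible, the response is any minimizer of $g$ on $\triangle$. Otherwise it is any minimizer on the face $w_0=0$.

Given the response $w$, put

$$W(s)=\mathbb E_\pi\big[e^{S_w/\tau}\mid s_0=s\big],\qquad Y(s,a)=1-\gamma+\gamma(PW)(s,a),$$

where $(PW)(s,a)=\sum_{s'}P(s'\mid s,a)W(s')$. The actor is

$$\pi^+(a\mid s)=\pi(a\mid s)\,e^{A_w(s,a)/\tau}\,\frac{Y(s,a)}{W(s)}. \tag{2}$$

Conditioning on the first action shows that (2) is a probability distribution. It is the conditional action law after episodes are reweighted by $e^{S_w/\tau}$. AWDA repeats (1) and (2).

### 3.2 Structural Properties and Activation

Write $N_w(s)=\mathbb E_\pi[S_w^2\mid s_0=s]$ and $N_w=\mathbb E_\pi S_w^2$.

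**Lemma 3.2 (Moments and continuity).** *For every $w\in\triangle$, every state $s$ and every $|\theta|\le1/5$,*

$$N_w(s)\le\tfrac14,\qquad 1\le\mathbb E_\pi\big[e^{\theta S_w}\mid s_0=s\big]\le1+\tfrac23\theta^2N_w(s). \tag{3}$$

*Moreover, $0\le N_w\le3.1\,\tau F(w)$. The function $F$ is convex, with partial derivatives*

$$p_i(w)=\frac{\mathbb E_\pi[S_i\,e^{S_w/\tau}]}{\mathbb E_\pi e^{S_w/\tau}}.$$

*On strictly feasible policies, the response is unique and continuous in $\pi$.*

Let $e_0=(1,0,\dots,0)$. At a strictly feasible policy, the first-order conditions show that the multipliers vanish exactly when $p_0(e_0)-p_i(e_0)\le x_i/4$ for every $i\ge1$. The next theorem identifies $-p_i$ as a prediction of the cost increase. Thus a large predicted increase activates a multiplier inside the feasible region.

### 3.3 Closed-Loop Feedback

**Theorem 3.3 (One-step certificate).** *For every policy $\pi$, every $w\in\triangle$ and every $i\in\{0,\dots,m\}$, the update (2) satisfies*

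$$\big|J_i(\pi^+)-J_i(\pi)-p_i(w)\big|\le\tfrac12F(w). \tag{4}$$

*If $\pi$ has full support, then every stationary policy $\pi'$ satisfies*

$$\tau\big[D(\pi'\|\pi)-D(\pi'\|\pi^+)\big]\ge J_w(\pi')-J_w(\pi)-F(w). \tag{5}$$

*Proof sketch.* The reweighted episode law tilts both actions and transitions, whereas $\pi^+$ tilts only actions. We compare the two effects with a common linear term and bound both remainders by $F(w)$. For (5), the factors $Y/W$ telescope along an episode of $\pi'$ after one use of Jensen's inequality. Appendix A.3 contains the proof.

The error term in (5) is measured under the *current* policy. In the usual NPG analysis it is measured under $\pi'$, which introduces a distribution mismatch when the multiplier varies. Here one quantity controls both errors, and the response makes the reward gain large enough to pay for it.

## 4 Theoretical Guarantees

### 4.1 Feasibility and Convergence

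Let $\pi_0,\pi_1,\dots$ be the AWDA iterates, where $\pi_0$ has full support. Put

$$D_0=\max\{D(\pi^\star\|\pi_0),D(\pi_s\|\pi_0)\},\qquad K=\tau D_0+8 .$$

**Theorem 4.1 (Feasible global convergence).** *Under the assumptions of Section 2.1, and for every $\tau\ge20$:*

*(i) The violation $v(\pi_t)$ never increases. If $\pi_t$ is feasible, then $J^r(\pi_{t+1})\ge J^r(\pi_t)$ and*

$$d_i-J^{c_i}(\pi_{t+1})\ge\tfrac12\big(d_i-J^{c_i}(\pi_t)\big)\quad\text{for all }i.$$

*(ii) The policy $\pi_t$ is feasible for all $t\ge K/\sigma$. If $\pi_0$ is feasible, every iterate is feasible.*

*(iii) For every $T\ge1$,*

$$J^\star-J^r(\pi_T)\le\frac{3K}{\sigma T}.$$

With $\tau=20$ and a uniform start, the last bound is at most

$$\frac{1}{\sigma T}\Big(\frac{60\log|\mathcal A|}{1-\gamma}+24\Big).$$

In unnormalized reward units this is $O(\log|\mathcal A|/((1-\gamma)^2\sigma T))$. Up to the factor $\log|\mathcal A|/\sigma$, it matches the classical $O(1/((1-\gamma)^2T))$ bound for unconstrained NPG with a constant stepsize [19]. The margin $\sigma$ belongs to the CMDP, so the initial policy may lie on the constraint boundary.

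### 4.2 Linear Convergence

**Theorem 4.2.** *In the setting of Theorem 4.1, there are constants $C,c>0$ and an optimal occupancy measure $\mu_\infty$ such that*

$$|J^\star-J^r(\pi_T)|+\|\mu_{\pi_T}-\mu_\infty\|_1\le Ce^{-cT}\quad\text{for all }T.$$

*The constants depend on the CMDP, $\pi_0$ and $\tau$. Neither the optimal policy nor the optimal multiplier needs to be unique.*

### 4.3 Optimality of the Rate

**Proposition 4.3.** *Let $|\mathcal A|=n\ge4$, $0<\sigma\le1/2$, and $T\ge\tau\log(n-2)/(2(1-\gamma)\sigma)$. There is a CMDP with one state, one constraint and Slater margin $\sigma$ with the following property. Run (2) from the uniform policy with any weights $w^0,\dots,w^{T-1}\in\triangle$. If $\pi_T$ is feasible, then*

$$J^\star-J^r(\pi_T)\ge\frac{\tau\log(n-2)}{16(1-\gamma)\sigma T}.$$

The weights may be chosen with full knowledge of the CMDP. The proposition therefore shows that the response is worst-case optimal, up to a constant, for the given actor and temperature. It does not cover other actors or decreasing temperatures.

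## 5 Implementation

### 5.1 Computing the Response

Every quantity in (1) and (2) is an expectation under the frozen policy. The normalized episode weights have second moment at most $1+2/(3\tau^2)$ by (3), whatever the horizon. Given a model, $W$ is the unique solution of the linear system

$$W(s)=\sum_a\pi(a\mid s)e^{A_w(s,a)/\tau}\big[1-\gamma+\gamma(PW)(s,a)\big]. \tag{6}$$

Each evaluation of $g$ thus takes one linear solve. With one constraint, the response is a scalar convex minimization, as in SDLA.

### 5.2 Integration with Natural Policy Gradient

A simpler variant needs only the usual critics and one $(m+1)\times(m+1)$ matrix. Replace $F$ in (1), and the actor (2), by

$$\widetilde F(w)=\frac{w^\top Gw}{2\tau},\quad G_{ij}=\sum_{s,a}\mu_\pi(s,a)A_i(s,a)A_j(s,a),\qquad \pi^+\propto\pi\,e^{A_w/\tau}. \tag{7}$$

This is Lagrangian NPG with a normalized advantage. For one constraint and $x_1>0$, the response is

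$$w_1=\operatorname{clip}_{[0,1]}\frac{G_{00}-G_{01}-\tau x_1/4}{G_{00}-2G_{01}+G_{11}+\tau x_1/4}.$$

**Theorem 5.1.** *Run variant (7) with $\tau\ge20$ from a full-support policy, under the assumptions of Section 2.1.*

*(a) Theorem 4.1(i) holds.*

*(b) If $\rho_{\min}=\min_s\rho(s)>0$, then Theorems 4.1 and 4.2 hold with $K=\tau D_0+8/((1-\gamma)\rho_{\min})$.*

*(c) For arbitrary $\rho$, put $K_T=\tau D_0+8+T/((1-\gamma)\tau)$. Then $J^\star-J^r(\pi_T)\le3K_T/(\sigma T)$, and $\pi_T$ is feasible whenever $K_T<\sigma T$.*

For a uniform start and $T\ge400\log|\mathcal A|$, take $\tau=\sqrt{T/\log|\mathcal A|}$ in (c). The gap is then $O\big(\sqrt{\log|\mathcal A|/T}\,/((1-\gamma)\sigma)\big)$, with one policy evaluated per iteration and no coverage assumption.

## 6 Conclusion

Under exact evaluation and Slater's condition, a multiplier computed from the frozen policy can preserve feasibility and reach the exact optimum at a dimension-free $1/T$ rate. Advantage sums supply the information missing from returns, and using the same episode weights in the actor removes the need for coverage. We leave open the extension to sampled critics and restricted policy classes, and whether the NPG variant attains the $1/T$ rate without coverage.

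## Appendix A: Proofs

Unless marked otherwise, $\mathbb E$ denotes expectation under the frozen policy $\pi$. Episode lengths have finite moments of all orders. Together with (3), this justifies the exchanges of sums and expectations below.

### A.1 Proof of Proposition 2.1

For $a\in\{0,1\}$ and $y\in\{1/8,1/4\}$, draw $(R,C)\in\{0,1\}^2$ with probabilities

$$\Pr(R,C\mid a)=\frac14+\frac{2a-1}{4}\Big[y(2R-1)+\frac{2C-1}{4}\Big].$$

The means are $\frac12+y(a-\frac12)$ and $\frac12+\frac14(a-\frac12)$. With budget $1/2$, the unique optimal policy is uniform, and under it $(R,C)$ is uniform for both values of $y$. A Lagrangian NPG step changes the log-odds by a positive multiple of $y-\lambda/4$. The optimum is therefore fixed exactly when $\lambda=4y$, which is also the unique optimal multiplier. ∎

### A.2 Proof of Lemma 3.2

**Second moments.** Let $U_w=u_w(s_H,a_H)\in[0,1]$. Revealing $a_t$ changes the conditional expectation of $U_w$ from $V_w(s_t)$ to $Q_w(s_t,a_t)$. The summands of $S_w$ are therefore some of the increments of the Doob martingale of $U_w$. By orthogonality,

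$$N_w(s)\le\operatorname{Var}(U_w\mid s_0=s)\le\tfrac14 .$$

Fix $s$, and let $\mathbb E_a$ average over $a\sim\pi(\cdot\mid s)$. Write $A=A_w(s,a)$, $n=\mathbb E_aA^2$, $y=\gamma(PN_w)(s,a)$ and $\bar y=\mathbb E_ay$. Orthogonality also gives $N_w(s)=n+\bar y$.

**Exponential moments.** The lower bound in (3) follows from Jensen's inequality. For the upper bound, define the monotone operator

$$(\mathcal Tf)(s)=\mathbb E_a\big[e^{\theta A}\big(1-\gamma+\gamma(Pf)(s,a)\big)\big].$$

Let $\phi(z)=z-z^2/4$, $k=\frac23\theta^2$, and $\overline W(s)=1+k\phi(N_w(s))$. We show that $\mathcal T\overline W\le\overline W$.

Since $\phi$ is concave and $\phi(0)=0$,

$$(\mathcal T\overline W)(s)\le\mathbb E_ae^{\theta A}+k\,\mathbb E_a\big[e^{\theta A}\phi(y)\big].$$

The conditions $|A|\le1$, $\mathbb E_aA=0$ and $|\theta|\le1/5$ give

$$0\le\mathbb E_a(e^{\theta A}-1)\le0.54\,\theta^2n,\qquad\mathbb E_a(e^{\theta A}-1)^2\le0.05\,n. \tag{8}$$

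On $[0,1/4]$ we have $0\le\phi\le1/4$ and $7/8\le\phi'\le1$. Also $\mathbb E_a\phi(y)=\phi(\bar y)-\operatorname{Var}_a(y)/4$. Using $bb'\le b^2+b'^2/4$ on the last term below,

$$\begin{aligned}
\mathbb E_a[e^{\theta A}\phi(y)]
&=\mathbb E_a\phi(y)+\phi(\bar y)\,\mathbb E_a(e^{\theta A}-1)+\mathbb E_a\big[(e^{\theta A}-1)(\phi(y)-\phi(\bar y))\big]\\
&\le\phi(\bar y)+0.0054\,n+0.05\,n\\
&\le\phi(N_w(s))-\tfrac78n+\tfrac1{16}n .
\end{aligned}$$

Since $\frac23\cdot\frac{13}{16}>0.54$, we obtain $\mathcal T\overline W\le\overline W$. Hence $\mathcal T^j\mathbf 1\le\overline W$ for all $j$. The left side is the exponential moment of the advantage sum truncated after $j$ actions. Fatou's lemma proves (3).

**Consequences.** The inequality $e^z+e^{-z}\ge2+z^2$, together with (3) at $\theta=-1/\tau$, gives

$$\mathbb Ee^{S_w/\tau}\ge1+\frac{N_w}{3\tau^2}.$$

Since $N_w/(3\tau^2)\le1/4800$, taking logarithms yields $N_w\le3.1\tau F(w)$.

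By (3) and Hölder's inequality, $F$ is finite near the convex hull of $0$ and $\triangle$. It is a log-moment generating function, so it is smooth and convex there, with the stated gradient. Since $F(0)=0$, convexity implies

$$\sum_iw_ip_i(w)\ge F(w). \tag{9}$$

System (6) has the form $W=b+MW$, with $b>0$, $M\ge0$, and a finite positive solution. Thus $M$ has spectral radius below one. The solution is unique and continuous in $(\pi,w)$. If all margins are positive, $g$ is strongly convex in $(w_1,\dots,w_m)$. Its minimizer on $\triangle$ is then unique and continuous in $\pi$. ∎

### A.3 Proof of Theorem 3.3

Write $F=F(w)$ and $U=u_i(s_H,a_H)$. Reveal the episode one *move* at a time: the initial state, an action, then either stopping or the next state, and so on. Let $(\mathcal F_k)$ be the resulting filtration, with $\mathcal F_0$ trivial. Define

$$L_k=\frac{\mathbb E[e^{S_w/\tau}\mid\mathcal F_k]}{\mathbb Ee^{S_w/\tau}}=\prod_{j\le k}(1+\Delta_j).$$

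The $\Delta_k$ are martingale differences and vanish after stopping. The factor $1+\Delta_k$ equals:

- $W(s_0)/\mathbb E_\rho W$ at the initial move;
- $\pi^+(a_t\mid s_t)/\pi(a_t\mid s_t)$ at an action;
- $W(s_{t+1})/Y(s_t,a_t)$ at a transition, and $1/Y(s_t,a_t)$ at stopping.

By (3), $W$ and $Y$ lie in $[1,1+1/2400]$. Hence $|\Delta_k|\le0.06$.

**Two second-moment bounds.** Since $\mathbb ES_w=0$,

$$\mathbb E\sum_k\big[\Delta_k-\log(1+\Delta_k)\big]=-\mathbb E\log L_\infty=F/\tau .$$

Each summand is at least $\Delta_k^2/3$, so

$$B:=\mathbb E\sum_k\Delta_k^2\le3F/\tau. \tag{10}$$

Lemma 3.2 at $\theta=2/\tau$ also gives

$$\mathbb E(L_\infty-1)^2\le\mathbb Ee^{2S_w/\tau}-1\le\frac{8N_w}{3\tau^2}\le9F/\tau. \tag{11}$$

Let $X_k=A_i(s_t,a_t)$ if move $k$ is the action $a_t$, and $X_k=0$ otherwise. Put $I=\mathbb E\sum_k\Delta_kX_k$. We compare both quantities in (4) with $I$.

**The true change.** Let $L^+=\prod(1+\Delta_k)$ and $\Xi=\sum\Delta_k$, both taken over action moves only. Then $L^+$ is the density of the episode law of $\pi^+$ with respect to that of $\pi$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,

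$$L^+\ge1+\log L^+\ge1+\Xi-\sum_k\Delta_k^2 .$$

The variable $Z=L^+-1-\Xi$ has mean zero, and its negative part has expectation at most $B$. Its positive part has the same expectation. As $0\le U\le1$, it follows that $|\mathbb E[ZU]|\le B$.

At an action move, $\mathbb E[U\mid\mathcal F_k]-\mathbb E[U\mid\mathcal F_{k-1}]=X_k$. Therefore $\mathbb E[\Xi U]=I$. Also $\mathbb E[(L^+-1)U]=J_i(\pi^+)-J_i(\pi)$. Consequently,

$$|J_i(\pi^+)-J_i(\pi)-I|\le B. \tag{12}$$

**The predicted change.** Since $\mathbb E[X_k\mid\mathcal F_{k-1}]=0$,

$$p_i(w)=\sum_k\mathbb E[L_kX_k]=\sum_k\mathbb E[L_{k-1}\Delta_kX_k].$$

The Cauchy–Schwarz inequality gives

$$|p_i(w)-I|^2\le B\;\mathbb E\sum_k(L_{k-1}-1)^2X_k^2 .$$

Let $M_k=\max_{j\le k}(L_j-1)^2$, so $M_0=0$. Orthogonality of martingale increments gives

$$\mathbb E\Big[\sum_{k>j}X_k^2\,\Big|\,\mathcal F_j\Big]\le\operatorname{Var}(U\mid\mathcal F_j)\le\tfrac14 .$$

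Exchanging the order of summation and applying Doob's $L^2$ inequality,

$$\mathbb E\sum_kM_{k-1}X_k^2=\sum_{j\ge1}\mathbb E\Big[(M_j-M_{j-1})\sum_{k>j}X_k^2\Big]\le\tfrac14\mathbb EM_\infty\le\mathbb E(L_\infty-1)^2 .$$

By (10) and (11), $|p_i(w)-I|\le\sqrt{27}\,F/\tau$. Adding (12) bounds the left side of (4) by $(3+\sqrt{27})F/\tau\le F/2$.

**Relative entropy.** Concavity of the logarithm gives $\log Y\ge\gamma P\log W$. Hence

$$\begin{aligned}
D(\pi'\|\pi)-D(\pi'\|\pi^+)
&=\mathbb E_{\pi'}\sum_{t\le H}\Big[\frac{A_w(s_t,a_t)}{\tau}+\log Y(s_t,a_t)-\log W(s_t)\Big]\\
&\ge\frac{J_w(\pi')-J_w(\pi)}{\tau}+\mathbb E_{\pi'}\sum_{t\le H}\big[\gamma(P\log W)(s_t,a_t)-\log W(s_t)\big].
\end{aligned}$$

The last expectation telescopes to $-\mathbb E_\rho\log W$. This is at least $-\log\mathbb E_\rho W=-F/\tau$, which proves (5). ∎

### A.4 Proof of Theorem 4.1

**One step.** Let $w$ be the response at $\pi$, and define

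$$\delta=\tfrac12F(w)+\tfrac14\sum_{j=1}^mx_jw_j\ge0 .$$

Call an index $i$ *admissible* if $i\ge1$, or if $i=0$ and $\pi$ is feasible. First-order optimality gives $\partial_ig(w)\ge\langle w,\nabla g(w)\rangle$ for every admissible $i$. Here $\partial_ig=p_i+x_i(1+w_i)/4$. By (9),

$$p_i(w)+\tfrac12x_i\ge F(w)+\tfrac14\sum_jx_jw_j .$$

Combining this with (4),

$$J_i(\pi^+)-J_i(\pi)\ge\delta-\tfrac12x_i\qquad\text{for every admissible }i. \tag{13}$$

For $i\ge1$, this reads

$$J^{c_i}(\pi^+)-d_i\le v(\pi)-\delta-\tfrac12x_i .$$

For feasible $\pi$, the case $i=0$ reads $J^r(\pi^+)\ge J^r(\pi)+\delta$. These inequalities prove (i).

**Summability.** Let $w^t$ and $\delta_t$ denote the quantities at $\pi_t$. By (i), the infeasible iterates form an initial segment. During that segment, $\max_i(J^{c_i}-d_i)$ falls by at least $\delta_t$ per step, and its total fall is at most one. Afterwards the reward rises by at least $\delta_t$ per step. Therefore

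$$\sum_{t\ge0}\delta_t\le2. \tag{14}$$

**Comparison with a feasible policy.** Suppose $J^{c_i}(\pi')\le d_i-\sigma'$ for all $i$, with $\sigma'\ge0$. Then $J_i(\pi')-J_i(\pi)\ge\sigma'-x_i$ for $i\ge1$. Since $F(w)+\sum_jx_jw_j\le4\delta$, inequality (5) gives

$$\tau\big[D(\pi'\|\pi_t)-D(\pi'\|\pi_{t+1})\big]\ge w_0^t\big(J^r(\pi')-J^r(\pi_t)\big)+(1-w_0^t)\sigma'-4\delta_t .$$

It applies at every step because (2) preserves full support. Summing and using (14),

$$\tau D(\pi'\|\pi_T)+\sum_{t<T}\Big[w_0^t\big(J^r(\pi')-J^r(\pi_t)\big)+(1-w_0^t)\sigma'\Big]\le\tau D(\pi'\|\pi_0)+8. \tag{15}$$

Put $\Omega_T=\sum_{t<T}w_0^t$. Taking $\pi'=\pi_s$ yields $\sigma(T-\Omega_T)-\Omega_T\le K$, so

$$\sigma T\le K+2\Omega_T. \tag{16}$$

If $\pi_t$ is infeasible, then $\Omega_{t+1}=0$, and hence $t+1\le K/\sigma$. This proves (ii).

Write $\Gamma_t=J^\star-J^r(\pi_t)$. If $\pi_T$ is infeasible, then $3K/(\sigma T)>1$ and (iii) is immediate. Suppose $\pi_T$ is feasible. Every $t<T$ with $w_0^t>0$ is a feasible iterate, so $\Gamma_t\ge\Gamma_T\ge0$. Taking $\pi'=\pi^\star$ and $\sigma'=0$ in (15) gives $\Omega_T\Gamma_T\le K$. Multiplying (16) by $\Gamma_T\le1$ now gives $\sigma T\,\Gamma_T\le3K$. ∎

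### A.5 Proof of Theorem 4.2

Constants in this proof may depend on the CMDP, $\pi_0$ and $\tau$. Write $\mu_t=\mu_{\pi_t}$. The optimal occupancy measures form a polytope $\mathcal O$ [13]. Let $\mathcal I$ be the union of their supports. By convexity, some optimal stationary policy $\pi^\circ$ has an occupancy measure with support exactly $\mathcal I$.

**Optimal pairs keep positive mass.** For $\pi'=\pi^\circ$ and $\sigma'=0$, every summand in (15) is nonnegative. Thus $D(\pi^\circ\|\pi_t)$ is bounded, and $\pi_t(a\mid s)$ is bounded away from zero on $\mathcal I$. Every pair in $\mathcal I$ can be reached from the support of $\rho$ along a fixed finite path of pairs in $\mathcal I$. Hence $\mu_t\ge c_1>0$ on $\mathcal I$ for all $t$.

**Contraction.** Hoffman's bound [22] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. For feasible $\pi_t$, it gives $\mu'\in\mathcal O$ with $\|\mu'-\mu_t\|_1\le C_1\Gamma_t$. Since $\mu'$ vanishes outside $\mathcal I$,

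$$\sum_{\mu_t>0}\frac{(\mu'-\mu_t)^2}{\mu_t}\le\frac{\|\mu'-\mu_t\|_1^2}{c_1}+\|\mu'-\mu_t\|_1\le C_2\Gamma_t .$$

For $w=w^t$, we have $\sum\mu_tA_w=0$ and $\sum\mu_tA_w^2=N_w\le6.2\,\tau\delta_t$. The performance difference identity and the Cauchy–Schwarz inequality give

$$w_0^t\Gamma_t-\sum_jx_jw_j^t\le\sum_{s,a}(\mu'-\mu_t)A_w\le C_3\sqrt{\Gamma_t\delta_t}.$$

By (13) and feasibility of $\pi_{t+1}$, we have $\delta_t\le\Gamma_t$. Hence $\sum_jx_jw_j^t\le4\delta_t\le4\sqrt{\Gamma_t\delta_t}$. It follows that $\delta_t\ge c_2(w_0^t)^2\Gamma_t$ for some $c_2\in(0,1)$, and so

$$\Gamma_{t+1}\le\big(1-c_2(w_0^t)^2\big)\Gamma_t .$$

For $T\ge2K/\sigma$, inequality (16) gives

$$\sum_{t<T}(w_0^t)^2\ge\Omega_T^2/T\ge\sigma^2T/16 .$$

Infeasible iterates contribute zero to this sum. Therefore $\Gamma_T$ decays geometrically.

**Convergence of the occupancy measures.** Inequality (5) with $\pi'=\pi_t$ gives $D(\pi_t\|\pi_{t+1})\le2\delta_t/\tau$, which is at most $2\Gamma_t/\tau$ at feasible iterates. The pair $(s_H,a_H)$ has law $(1-\gamma)\mu_t$, so Pinsker's inequality yields $\|\mu_{t+1}-\mu_t\|_1\le C_4\sqrt{\Gamma_t}$. These increments are geometrically summable. The limit is feasible and has reward $J^\star$. ∎

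### A.6 Proof of Proposition 4.3

Set

$$\kappa=\frac{1-\gamma}{\tau},\qquad\varepsilon=\frac{\log(n-2)}{4\kappa\sigma T}\le\frac12 .$$

Take one state and budget $\sigma$. One *safe* action has reward and cost zero. One *best* action has reward $\frac12+\varepsilon$ and cost $2\sigma$. The other $n-2$ *decoy* actions have reward $\frac12$ and cost $2\sigma$. The Slater margin is $\sigma$, and $J^\star=\frac14+\frac\varepsilon2$.

With one state, $Y$ does not depend on the action. Writing $\Omega=\sum_{t<T}w_0^t$, we obtain, for each decoy,

$$\frac{\pi_T(\text{decoy})}{\pi_T(\text{safe})}=e^{\kappa[\Omega/2-2\sigma(T-\Omega)]},\qquad\frac{\pi_T(\text{best})}{\pi_T(\text{decoy})}=e^{\kappa\varepsilon\Omega}.$$

Feasibility requires $\pi_T(\text{safe})\ge1/2$. The first ratio is then at most one, so $\Omega\le4\sigma T$. The second ratio is consequently at most $n-2$. Thus the best action receives at most half of the probability assigned to costly actions, and that probability is at most $1/2$. Hence $J^r(\pi_T)\le\frac14+\frac\varepsilon4$, and the gap is at least $\varepsilon/4$. ∎

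### A.7 Proof of Theorem 5.1

Let $Z(s)=\mathbb E_ae^{A_w(s,a)/\tau}$. By Jensen's inequality and (8),

$$0\le\log Z(s)\le0.54\,\mathbb E_aA_w^2/\tau^2 .$$

Note that $\widetilde F(w)=N_w/(2\tau)$. Let $L^+$ be the episode density of the NPG update with respect to $\pi$, and let $U=u_i(s_H,a_H)$. Since $L^+-1\ge\log L^+$ and $0\le Q_i\le1$,

$$\begin{aligned}
J_i(\pi^+)-J_i(\pi)&\ge\mathbb E[U\log L^+]=\sum_{s,a}\mu_\pi Q_i\Big(\frac{A_w}\tau-\log Z\Big)\\
&\ge\partial_i\widetilde F(w)-\frac{0.54N_w}{\tau^2}\ge\partial_i\widetilde F(w)-\tfrac12\widetilde F(w).
\end{aligned}$$

This is the half of (4) used in Appendix A.4, and (9) also holds for $\widetilde F$. Therefore (13) and (14) hold with $\widetilde F$ in the definition of $\delta$. This proves (a).

In place of (5), we have the identity

$$\tau\big[D(\pi'\|\pi)-D(\pi'\|\pi^+)\big]=J_w(\pi')-J_w(\pi)-\tau\sum_s\nu_{\pi'}(s)\log Z(s). \tag{17}$$

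For (b), put $\vartheta=1/((1-\gamma)\rho_{\min})\ge1$, so that $\nu_{\pi'}\le\vartheta\nu_\pi$. The subtracted term in (17) is at most $1.08\,\vartheta\widetilde F(w)$. Adding $\sum_jx_jw_j$ gives at most $4\vartheta\delta$. Thus (15) holds with $8\vartheta$ in place of $8$, and the rest of Appendix A.4 is unchanged. Appendix A.5 also applies, because $N_w\le4\tau\delta$ and $D(\pi\|\pi^+)=\sum_s\nu_\pi(s)\log Z(s)\le2\delta/\tau$.

For (c), the subtracted term in (17) is at most $1/((1-\gamma)\tau)$. Hence (15) holds with an additional $T/((1-\gamma)\tau)$ on the right, and (16) holds with $K_T$ in place of $K$. If $\pi_T$ is infeasible, then $\Omega_T=0$ and $\sigma T\le K_T$, so the gap bound is immediate. Otherwise the last paragraph of Appendix A.4 gives $\sigma T\,\Gamma_T\le3K_T$. ∎
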